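# Minimal label acquisition for oracle classification risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian discriminant analysis, unlabeled features carry nonsingular Fisher information. The classification-risk criterion for label acquisition therefore predicts excess risk of order $1/n$ even with no labels, although some labels are needed to match the fitted components to the classes. We determine how many. Over all sequential procedures on a pool of $n$ observations, the smallest expected number has order $(\log n)^\gamma$, where $\gamma\in[0,1]$ is a rational number determined by the model. Every rational value occurs. For $\gamma>0$ we obtain the exact constant and attain it without knowing the parameters. Linear discrimination admits only $\gamma=1/2$ and $\gamma=1$. For almost every quadratic model, the requirement is either of order $\log n$ or a finite integer, which we identify. With two classes, one label suffices if one class has more than twice the variance of the other in some direction. Existing rules can need far more. In two-class linear discrimination with at least two features, the minimum has order $\sqrt{\log n}$, whereas random, classification-risk-optimal and margin acquisition need orders $\log n$, $(\log n)^2$ and $n^{2/3}(\log n)^{1/3}$.

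**Keywords:** active learning; classification risk; discriminant analysis; label acquisition; label switching; sequential design.

## 1 Introduction

When features are plentiful and labels are expensive, a generative classifier can be estimated largely from the features. The efficiency of such estimation is a classical subject (O'Neill, 1978). Setoudehtazangi and McLachlan (2026a) studied how to supplement it with selected labels. If the label at $y$ is acquired with probability $a(y)$, their analysis gives the leading expected excess risk

$$
\frac{\Phi(a)}{2n},\qquad \Phi(a)=\operatorname{tr}\{H_RI(a)^{-1}\},\qquad I(a)=I_Y+E\{a(Y)J(Y)\}.
$$

Here $H_R$ is the curvature of the risk, $I_Y$ is the information in the features, and $J(y)$ is the information in a label at $y$. Their oracle design minimizes $\Phi$ for a fixed labeling fraction $\rho$.

In Gaussian models $I_Y$ is positive definite, so the oracle coefficient tends to the finite limit $\Phi(0)$ as $\rho\to0$. Yet the risk $\Phi(0)/(2n)$ cannot be attained without labels, because permuting the classes leaves the feature distribution unchanged. We call the matching of components to classes *naming*. A naming error costs a fixed amount of risk, so its probability must be $o(1/n)$. This paper asks how few labels achieve this, and which labels they are.

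For randomly sampled labels the answer has long been understood. Castelli and Cover (1995, 1996) showed that the naming error decays exponentially in the number of labels. Ratsaby and Venkatesh (1995) treated unknown Gaussian components, and Dan et al. (2018) obtained multiclass bounds. At error level $1/n$, exponential decay calls for order $\log n$ labels.

A second line of work concerns selection. Kunkel and Peruggia (2020) remove label switching by anchoring a few observations to components, and show that extreme observations are the best anchors in univariate two-component location mixtures. Their anchors are assigned by the analyst, whereas acquired labels are random. Hacohen et al. (2022) argue that small and large budgets favor opposite strategies. In sequential hypothesis testing, the max–min divergence criterion of Chernoff (1959) is optimal for a fixed family of repeatable experiments; see also Naghshvar and Javidi (2013).

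We use Chernoff's criterion and his change-of-measure argument. In our problem, however, the available experiments form a random pool, their laws are estimated, and their divergences grow with $n$. The new contributions are the determination of this growth for Gaussian discriminant models, a procedure that attains the resulting bound, and an exact integer solution when one label carries a fixed fraction of the required evidence. For two classes the results read as follows, with $\Delta$ the Mahalanobis distance and $\lambda$ the largest directional ratio of class variances.

| Model | Acquisition | Expected number of labels |
|---|---|---|
| Linear | Entropy or margin | $\asymp n^{2/3}(\log n)^{1/3}$ |
| Linear, at least two features | Oracle design for $\Phi$ | $\asymp(\log n)^2$ |
| Linear or quadratic | Random | $\asymp\log n$ |
| Linear | Optimal | $\sim\Delta^{-1}\sqrt{(\log n)/2}$ |
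| Quadratic, $1/(\lambda-1)$ not an integer | Optimal | $\to\lceil1/(\lambda-1)\rceil$ |

Section 2 sets up the problem, Section 3 derives the growth exponent, and Section 4 gives the main theorem. Section 5 treats linear and quadratic discrimination, and Section 6 compares existing rules. Sections 7 and 8 contain the discussion and conclusion. Proofs are in the Supplementary Material.

## 2 Label acquisition with a vanishing budget

Let $(Y_i,Z_i)$, $i\le n$, be independent observations in $\mathbb R^p\times\{1,\dots,g\}$, where $p\ge1$ and $g\ge2$ are fixed. Write

$$
r_k(y;\theta)=\pi_k\phi_p(y;\mu_k,\Sigma_k),\qquad p_\theta=\sum_kr_k,\qquad \tau_k=r_k/p_\theta .
$$

The covariance matrices are either unrestricted (QDA) or common (LDA). For a permutation $\omega$, define the relabeled parameter $\theta^\omega$ by $r_k(\cdot\,;\theta^\omega)=r_{\omega(k)}(\cdot\,;\theta)$. The parameter set $\Theta$ is compact and closed under relabeling, and all its points have $\pi_k>0$ and $\Sigma_k\succ0$.

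We assume throughout that the true value $\theta_0$ is interior to $\Theta$, that its components $(\mu_k,\Sigma_k)$ are distinct, and that each class is the unique Bayes class at some point. Quantities without a parameter are evaluated at $\theta_0$. The letter $\sigma$ always denotes a permutation other than the identity, and $c,C$ denote positive constants that do not depend on $n$.

A *procedure* sees all $n$ features and acquires labels one at a time, using earlier labels and randomization as it wishes. It stops after $M$ labels and returns any classifier $\widehat C$. Let $R_\theta$ denote misclassification probability under $\theta$, and let $R^*$ be the Bayes risk. We evaluate a procedure by $E(M)$ and by

$$
\mathcal E_n=\max_\omega E_{\theta_0^\omega}\{R_{\theta_0^\omega}(\widehat C)\}-R^* .
$$

The maximum runs only over relabelings of $\theta_0$. Our lower bounds therefore apply even to procedures that are told the feature density.

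Write $R(\theta)$ for the risk under $\theta_0$ of the plug-in rule at $\theta$, and put $w_{kl}=\log(r_k/r_l)$. For regular Bayes boundaries, Setoudehtazangi and McLachlan (2026b) proved

$$
R(\theta_0+h)-R^*=\tfrac12h^\top H_Rh+o(\|h\|^2),\qquad
H_R=\sum_{k<l}\int_{\mathcal F_{kl}}r_k\frac{\nabla_\theta w_{kl}\nabla_\theta w_{kl}^\top}{\|\nabla_yw_{kl}\|}\,dS, \tag{2.1}
$$

where $\mathcal F_{kl}$ is the part of the Bayes boundary between classes $k$ and $l$. We assume this expansion only where we say so.

Let $\widetilde\theta$ maximize the feature likelihood $\prod_ip_\theta(Y_i)$ over $\Theta$, and let $\theta^\circ$ be its relabeling nearest to $\theta_0$. Thus $\theta^\circ$ is the unlabeled estimator with the correct names supplied free of charge.

**Proposition 2.1.** *The matrix $I_Y$ is positive definite, and $\sqrt n(\theta^\circ-\theta_0)$ converges in distribution to $N(0,I_Y^{-1})$ with all moments bounded. Under (2.1),*

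$$
E\{R(\theta^\circ)\}-R^*=\frac{\Phi(0)}{2n}+o(n^{-1}). \tag{2.2}
$$

*If no $w_{kl}$ vanishes at one of its critical points, the left side is $O(n^{-1})$, whether or not (2.1) holds.*

See Section S1 for the proof. Since $\|E(aJ)\|\le\{E(a)E\|J\|^2\}^{1/2}$, the right side of (2.2) is the oracle risk for every labeling fraction $\rho_n\to0$.

We say that a procedure *attains the benchmark* if it returns a plug-in rule at $\widehat\theta$ with $\Pr(\widehat\theta\ne\theta^\circ)=o(n^{-1})$, whichever relabeling of $\theta_0$ is true. Under (2.1), such a procedure has the oracle risk.

## 3 Naming information and its growth exponent

A label $k$ observed at $y$ supplies the log-likelihood ratio $X_\sigma(y,k)$ against $\theta_0^\sigma$. This ratio and its conditional mean are

$$
X_\sigma(y,k)=\log\frac{\tau_k(y)}{\tau_{\sigma(k)}(y)},\qquad K_\sigma(y)=\sum_k\tau_k(y)X_\sigma(y,k).
$$

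A pool of size $e^L$ essentially fills the region $\mathcal S(L)=\{y:p_{\theta_0}(y)\ge e^{-L}\}$. For large $L$, this region lies between the centered balls of radii $c\sqrt L$ and $C\sqrt L$. Define the *naming information*

$$
D(L)=\max_\nu\min_\sigma\int K_\sigma\,d\nu, \tag{3.1}
$$

where $\nu$ ranges over probability measures on $\mathcal S(L)$. By Carathéodory's theorem, some maximizer has at most $g!$ atoms.

The growth of $D$ depends on how unlikely one class can become while another remains plausible. Put

$$
d_k=\max_j\log r_j-\log r_k,\qquad\text{so that}\qquad e^{-d_k}/g\le\tau_k\le e^{-d_k}.
$$

For $t\ge\max_jd_j(0)$ and $L\ge1$, let

$$
F_{kl}(t,L)=1+\max\{d_l(y):d_k(y)\le t,\ \|y\|^2\le L\}.
$$

**Proposition 3.1.** *There are rational numbers $\alpha_{kl}\in[0,1]$ such that $F_{kl}(t,L)\asymp L^{\alpha_{kl}}$ as $L\to\infty$, for every sufficiently large fixed $t$. Set*

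$$
\alpha_\sigma=\max_k\alpha_{k,\sigma(k)},\qquad \alpha=\min_\sigma\alpha_\sigma .
$$

*Then $D(L)/L^\alpha$ converges to a limit $\kappa\in(0,\infty)$.*

See Section S2 for the proof. The exponent does not depend on the class proportions, since changing them alters each $d_k$ by a bounded amount.

## 4 Optimal acquisition for naming

From now on let $L=\log n$ and

$$
m_n=\frac{L}{D(L)}\sim\kappa^{-1}(\log n)^{1-\alpha}.
$$

A large value of $K_\sigma$ can come from an improbable label. To control the lower tail of the evidence, we select observations by the Rényi divergence

$$
\Lambda_{\sigma,s}(y)=-\frac1s\log\sum_k\tau_k(y)^{1-s}\tau_{\sigma(k)}(y)^s,\qquad 0<s<1 .
$$

It satisfies $0\le\Lambda_{\sigma,s}\le K_\sigma$. A tilde indicates evaluation at $\widetilde\theta$.

Fix a target exponent $\beta\in(0,1]$, where $\beta=1$ corresponds to the benchmark, and put $T=\beta L+\log L$. The *batch procedure* uses $s=(\log L)^2/L$ and has three steps.

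1. Find a smallest set $B\subseteq\{1,\dots,n\}$ such that
$$
\sum_{i\in B}\widetilde\Lambda_{\sigma,s}(Y_i)\ge T+\frac{3L}{\log L}\quad\text{for every }\sigma, \tag{4.1}
$$
breaking ties by index. If there is no such set of size at most $L^2$, go to Step 3.
2. Acquire the labels in $B$, and compute $\ell(\omega)=\sum_{i\in B}\log\widetilde\tau_{\omega(Z_i)}(Y_i)$ for every permutation $\omega$. If one value exceeds all the others by at least $T$, return the corresponding $\widetilde\theta^\omega$.
3. Otherwise label the first $\lfloor L^2\rfloor$ observations, and return the relabeling of $\widetilde\theta$ with the largest likelihood for these labels.

The *sequential variant* replaces the batch by at most $\lfloor L\rfloor$ rounds. In each round it labels, for each $\sigma$, the unlabeled observation with the largest $\widetilde\Lambda_{\sigma,1/L}$. It then applies the test in Step 2 to all labels so far. If no round ends in a decision, it goes to Step 3. Neither procedure uses $\theta_0$ or $\alpha$.

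**Theorem 4.1.** *Let $0<\beta\le1$.*

*(i) Every sequence of procedures with $\mathcal E_n\le n^{-\beta+o(1)}$ satisfies $E(M)\ge\{\beta-o(1)\}m_n$.*

*(ii) Both procedures above satisfy $\Pr(\widehat\theta\ne\theta^\circ)=o(n^{-\beta})$.*

*(iii) If $\alpha<1$, the batch procedure has $E(M)\le\{\beta+o(1)\}m_n$.*

*(iv) If $\alpha=1$, the sequential variant has $E(M)=O(1)$.*

See Section S3 for the proof. The assumptions and $m_n$ are unchanged by relabeling $\theta_0$, so Proposition 2.1 gives the following consequence.

**Corollary 4.2.** *Assume (2.1). If $\alpha<1$, the smallest expected number of labels with which $\mathcal E_n=\Phi(0)/(2n)+o(n^{-1})$ can be achieved is*

$$
\{1+o(1)\}\,\kappa^{-1}(\log n)^{1-\alpha}.
$$

*The same number is necessary for $\mathcal E_n=O(n^{-1})$. If $\alpha=1$, a bounded expected number suffices.*

The cases $\beta<1$ describe smaller budgets. When $\alpha<1$, each well-chosen label reduces the logarithm of the naming error by about $D(\log n)$. This quantity takes the place of the constant exponent of Castelli and Cover.

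## 5 Linear and quadratic discriminant specialization

The results of this section are proved in Section S4.

### 5.1 Linear discrimination

Choose coordinates in which the common covariance is the identity. Let $\mathcal P_k$ be the smallest face of the polytope $\operatorname{conv}(\mu_1,\dots,\mu_g)$ containing $\mu_k$, where the polytope counts as one of its own faces. Let $N_k=\{x:(\mu_k-\mu_j)^\top x\ge0\text{ for all }j\}$.

**Theorem 5.1.** *In LDA, $\alpha=1/2$ if $\mathcal P_1,\dots,\mathcal P_g$ are distinct, and $\alpha=0$ otherwise. If every mean is a vertex, then $m_n\sim\Gamma\sqrt{(\log n)/2}$, where*

$$
\Gamma=\min\Big\{\sum_k\|x_k\|:\ x_k\in N_k,\ \ \sum_k(\mu_k-\mu_{\sigma(k)})^\top x_k\ge1\text{ for every }\sigma\Big\}.
$$

*If all pairwise distances equal $\Delta$, then $m_n\sim\sqrt{g(g-1)\log n}/(2\Delta)$.*

### 5.2 Quadratic discrimination

Let $Q_k(u)=u^\top\Sigma_k^{-1}u$ and

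$$
U_k=\{u:Q_k(u)\le1,\ Q_k(u)\le Q_j(u)\text{ for all }j\ne k\}.
$$

Let $U_k^\circ$ consist of the origin and the points where all these inequalities are strict. Call class $k$ *exposed* if $U_k^\circ\ne\{0\}$, that is, if it has strictly the heaviest tail in some direction. Put $e_0=0$ and

$$
e_m=\max_{k_i,\ u_i\in U_{k_i}}\ \min_\sigma\sum_{i=1}^m\{Q_{\sigma(k_i)}(u_i)-Q_{k_i}(u_i)\}.
$$

Let $e_m^\circ$ be the corresponding supremum over $u_i\in U_{k_i}^\circ$. These numbers measure, in units of $\log n$, the evidence available from $m$ extreme observations.

**Theorem 5.2.** *Consider QDA with $\beta=1$.*

*(i) If $e_m<1$, every sequence of procedures with $\mathcal E_n\le n^{-1+o(1)}$ has $\Pr(M\le m)\to0$.*

*(ii) If $e_m^\circ>1$, the batch procedure attains the benchmark with $\Pr(M\le m)\to1$ and $E(M)\le m+o(1)$.*

*(iii) For Lebesgue-almost every $(\Sigma_1,\dots,\Sigma_g)$, we have $e_m=e_m^\circ\ne1$ for all $m$, and the following dichotomy holds. If at least two classes are unexposed, then $\alpha=0$. Otherwise $m^\star=\min\{m:e_m>1\}$ is finite, and $m^\star$ labels are necessary and sufficient in the sense of (i) and (ii).*

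For two classes, let $\lambda$ be the largest eigenvalue of either $\Sigma_1\Sigma_2^{-1}$ or $\Sigma_2\Sigma_1^{-1}$.

**Corollary 5.3.** *Let $g=2$ and $\Sigma_1\ne\Sigma_2$. If $1/(\lambda-1)$ is not an integer, then $\lceil1/(\lambda-1)\rceil$ labels are necessary and sufficient. If $\lambda>2$, the benchmark is attained by always acquiring exactly one label, at the observation with the largest fitted absolute log-odds.*

As a multiclass example, Scenario 1 of Setoudehtazangi and McLachlan (2026a) has

$$
\Sigma_1=\begin{pmatrix}1&0.45\\0.45&0.7\end{pmatrix},\quad
\Sigma_2=\begin{pmatrix}0.8&-0.35\\-0.35&1.1\end{pmatrix},\quad
\Sigma_3=\begin{pmatrix}1.25&0.15\\0.15&0.55\end{pmatrix}.
$$

Here $e_2<1<e_3^\circ$, so the limiting requirement is exactly three labels.

The covariance matrices excluded in Theorem 5.2(iii) produce all the intermediate rates.

**Proposition 5.4.** *For every rational $\gamma\in(0,1)$, there is a QDA model with $E\{R(\theta^\circ)\}-R^*=O(n^{-1})$ and $m_n\asymp(\log n)^\gamma$.*

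## 6 Comparison with classification value and posterior uncertainty

Suppose now that labels are acquired independently with probabilities $a_n(Y_i)$, for a deterministic design $a_n$ with $\rho_n=E\{a_n(Y)\}$.

We use Theorem 3.1 of Setoudehtazangi and McLachlan (2026a), which applies because $I_Y\succ0$. It states that $\Phi$ is convex and has a minimizer subject to $E(a)=\rho$. It also states that every minimizer $a$ equals one above, and zero below, a threshold in the classification value

$$
\psi_a(y)=\operatorname{tr}\{G_aJ(y)\},\qquad G_a=I(a)^{-1}H_RI(a)^{-1}.
$$

For two classes, the entropy and margin designs both select the smallest values of $|W|$, where $W=w_{12}(Y)$. Let $f$ be the density of $W$. All these designs are computed at $\theta_0$ and are unchanged by relabeling it.

**Theorem 6.1.** *Suppose that some classifier based on the design $a_n$ has $\mathcal E_n\le n^{-1+o(1)}$.*

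*(i) For every model and every design, $n\rho_n\ge\{1-o(1)\}\log n$.*

*(ii) In two-class LDA with $p\ge2$, the oracle design needs $n\rho_n\ge\{1-o(1)\}(\log n)^2$.*

*(iii) In two-class LDA, the entropy and margin designs need $n\rho_n\ge\{1-o(1)\}\{24f(0)^2n^2\log n\}^{1/3}$.*

*These orders are sharp. Random acquisition attains the benchmark with $n\rho_n=C\log n$ for large $C$. The designs in (ii) and (iii) attain it with five times the stated budgets.*

See Section S5 for the proof. By part (i), no independent design can reach the sublogarithmic counts of Section 5. Parts (ii) and (iii) arise because a label on the Bayes boundary of a two-class problem has the same distribution under both namings. As the budget shrinks, both rules concentrate on that boundary.

## 7 Discussion

A label can refine the parameters, and it can name the components. The classification value $\psi_a$ measures the first contribution, and $K_\sigma$ measures the second. The theory of Setoudehtazangi and McLachlan concerns a fixed labeling fraction and is not contradicted here. When the fraction vanishes, refinement drops out of the leading risk and naming determines the budget.

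The results are asymptotic, with $p$, $g$ and $\theta_0$ fixed. The relative slack in (4.1) is of order $1/\log\log n$, so convergence may be slow. The gains also require the model to hold at the extremes of the pool. If every label is replaced by a uniformly random one with fixed probability, the divergence per label is bounded, and the argument of Lemma S3.1 again forces order $\log n$ labels.

Except for the one-label rule, budgets are counted in expectation. We have not determined the sharp constant under a deterministic cap, or the exact bounded count for the exceptional covariance matrices in Theorem 5.2(iii).

## 8 Conclusion

In Gaussian discriminant analysis, the number of labels needed for the oracle classification risk grows as a rational power of $\log n$. The exponent is set by the behavior of the class densities far from their means. It is $1/2$ for linear discrimination with affinely independent means, and $0$ for quadratic discrimination when all classes but at most one are exposed.

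---

# Supplementary Material

## S1 The unlabeled benchmark

### Proof of Proposition 2.1

Gaussian densities with distinct parameters are linearly independent over the polynomials. Indeed, on a generic line through the origin, one term of any nontrivial combination dominates the others at infinity. It follows that $p_\theta=p_{\theta_0}$ only for relabelings of $\theta_0$, as in Yakowitz and Spragins (1968). It also follows that $v^\top\nabla_\theta p_{\theta_0}\equiv0$ forces $v^\top\nabla_\theta\log r_k\equiv0$ for every $k$, and hence $v=0$. Thus $I_Y\succ0$.

The function $\log p_\theta(y)$ and its first three parameter derivatives are bounded by a polynomial in $\|y\|$, uniformly on compact parameter sets. Fix $\delta>0$. By a finite net and Rosenthal's inequality, the average log-likelihood and its Hessian are uniformly within $\delta$ of their expectations, outside an event whose probability is $O(n^{-q})$ for every $q$.

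Off that event, and for small $\delta$, the estimator $\theta^\circ$ lies in a ball about $\theta_0$ on which the average Hessian is at most $-I_Y/2$. Hence

$$
\|\theta^\circ-\theta_0\|\le C\Big\|n^{-1}\sum_i\nabla_\theta\log p_{\theta_0}(Y_i)\Big\| .
$$

Together with compactness of $\Theta$, this gives the moment bounds. Taylor expansion of the score gives asymptotic normality. Under (2.1) we have $R(\theta)-R^*\le C\|\theta-\theta_0\|^2$ on $\Theta$, so (2.2) follows by uniform integrability.

For the last assertion it suffices to prove the same quadratic bound. The function $w=w_{kl}$ is a polynomial of degree at most two, and we claim that $|w|+\|\nabla_y w\|\ge c$. If the affine map $\nabla_yw$ has no zero, its range is closed and avoids the origin. Otherwise $|w-w(y_0)|\le C\|\nabla_yw\|^2$ for a critical point $y_0$, and $w(y_0)\ne0$. This proves the claim.

For small $\epsilon$, some partial derivative of $w$ is therefore bounded away from zero at each point of $\{|w|\le\epsilon\}$. Since $w$ has at most two monotone pieces on any line, this set meets each unit cube in volume at most $C\epsilon$. The same bound is trivial for larger $\epsilon$.

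If the rule at $\theta_0+h$ chooses $l$ where the Bayes rule chooses $k$, then

$$
0\le\tau_k-\tau_l\le w_{kl}\le C\|h\|(1+\|y\|^2).
$$

Summing over unit cubes against the Gaussian tails bounds the excess risk by $C\|h\|^2$. $\square$

## S2 Growth of the naming information

We use the following standard facts. Sets defined from polynomial inequalities by quantifiers are semialgebraic, and the graph of a semialgebraic function lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2). A positive semialgebraic function of one variable is asymptotic at infinity to $cx^a$ with $a$ rational (Hörmander, 1983, Appendix A.2). Finally, a subset of $\mathbb R$ defined by a first-order formula in real polynomials and the exponential function is a finite union of points and intervals (Wilkie, 1996).

**Lemma S2.1.** *The exponents $\alpha_{kl}$ exist and are rational. For some $N\ge1$ and all $y$,*

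$$
d_l(y)\le C\{1+d_k(y)\}^N(1+\|y\|^2)^{\alpha_{kl}}. \tag{S2.1}
$$

*Proof.* The function $F=F_{kl}$ is semialgebraic, is nondecreasing in $t$, and satisfies $1\le F\le CL$. For each $t$ we therefore have $F(t,L)\sim c(t)L^{a(t)}$, where $a(t)\in[0,1]$ is rational and nondecreasing.

Let $P(t,L,F)=0$ be a nonzero polynomial relation. For all large $t$, the polynomial $P(t,\cdot,\cdot)$ is nonzero, so two of its monomials must have the same order of growth. Thus $i+ja(t)=i'+j'a(t)$ for bounded integers with $j\ne j'$. This leaves finitely many possible values of $a(t)$. By monotonicity, $a(t)$ equals a constant $\alpha_{kl}$ for all $t\ge t_1$, for some $t_1\ge1$.

For $t\ge t_1$, the function $\sup_{L\ge1}F(t,L)/L^{\alpha_{kl}}$ is finite, nondecreasing and semialgebraic. It is therefore at most $Ct^N$. Taking $t=\max\{t_1,d_k(y)\}$ and $L=1+\|y\|^2$ gives (S2.1). $\square$

**Lemma S2.2.** *For large $L$, the following hold uniformly in $0<s\le1/2$.*

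*(a) On $\mathcal S(L)$, we have $K_\sigma\le CL^{\alpha_\sigma}$ and $\Lambda_{\sigma,s}\ge K_\sigma-CsL^{2\alpha_\sigma}$.*

*(b) Some $y_\sigma\in\mathcal S(L/2)$, not depending on $s$, has $\Lambda_{\sigma,s}(y_\sigma)\ge c\min(L^{\alpha_\sigma},1/s)$.*

*Proof.* Write $X_k=X_\sigma(y,k)=d_{\sigma(k)}-d_k$. Since $-\log z\ge1-z$,

$$
s\Lambda_{\sigma,s}\ge\sum_k\tau_k(1-e^{-sX_k}). \tag{S2.2}
$$

On $\mathcal S(L)$, Lemma S2.1 gives $|X_k|\le C(1+d_k)^NL^{\alpha_\sigma}$. With $\tau_k\le e^{-d_k}$, this bounds $K_\sigma$. Since $-sX_k\le d_k/2$, Taylor's theorem gives

$$
1-e^{-sX_k}\ge sX_k-\tfrac12s^2X_k^2e^{d_k/2}.
$$

Substitution in (S2.2) proves (a), because $(1+d)^{2N}e^{-d/2}$ is bounded for $d\ge0$.

For (b), we first find $y_\sigma\in\mathcal S(L/2)$ and $k$ with $\tau_k\ge c$ and $X_k\ge cL^{\alpha_\sigma}$. If $\alpha_\sigma>0$, choose $k$ attaining it, and take a maximizer in the definition of $F_{k,\sigma(k)}(t_1,c'L)$ with $c'$ small. If $\alpha_\sigma=0$, take a fixed point at which a class moved by $\sigma$ is the unique Bayes class.

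Since $\sum_j\tau_je^{-X_j}=1$, the right side of (S2.2) equals $\sum_j\tau_jh_s(X_j)$, where

$$
h_s(x)=1-s+se^{-x}-e^{-sx}=s\int_0^xe^{-su}\{1-e^{-(1-s)u}\}\,du .
$$

This function is nonnegative on $\mathbb R$. For positive $x$ bounded away from zero, the integral shows that $h_s(x)\ge cs\min(x,1/s)$. Keeping only the term $j=k$ proves (b). $\square$

### Proof of Proposition 3.1

Lemma S2.2(a) gives $D(L)\le CL^\alpha$. Letting $s\to0$ in (b), and taking $\nu$ uniform on the points $y_\sigma$, gives $D(L)\ge cL^\alpha$.

The maximum in (3.1) can be taken over $g!$ points and weights. Hence each set $\{L:D(L)/L^\alpha>x\}$ is definable from polynomials and the exponential, and has finitely many components. The lower and upper limits of $D(L)/L^\alpha$ must therefore agree. $\square$

## S3 Proof of the optimal acquisition result

### Lower bound

Let $\mathcal I$ be the set of acquired indices. The *record* of a procedure consists of the features, its randomization and the acquired labels. The feature density and the selection probabilities cancel from the likelihood ratio of the record. The log-likelihood ratio of $\theta_0$ against $\theta_0^\sigma$ is therefore $\sum_{i\in\mathcal I}X_\sigma(Y_i,Z_i)$.

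**Lemma S3.1.** *If $\mathcal E_n\le n^{-\beta+o(1)}$, there is an event $A$ of the record with $\Pr_{\theta_0}(A)\to1$ and $\Pr_{\theta_0^\sigma}(A)\le n^{-\beta+o(1)}$ for every $\sigma$. Moreover,*

$$
E\sum_{i\in\mathcal I}K_\sigma(Y_i)\ge\{\beta-o(1)\}L\quad\text{for every }\sigma. \tag{S3.1}
$$

*Proof.* The excess risks of any classifier under $\theta_0$ and $\theta_0^\sigma$ sum to at least

$$
\int\min_k\{2\max_jr_j-r_k-r_{\sigma(k)}\}\,dy\ge2\eta, \tag{S3.2}
$$

for a constant $\eta>0$. This is because the integrand is positive wherever the unique Bayes class is moved by $\sigma$.

Let $A$ be the event that $\widehat C$ has excess risk below $\eta$ under $\theta_0$. Markov's inequality bounds both $\Pr_{\theta_0}(A^c)$ and $\Pr_{\theta_0^\sigma}(A)$ by $\mathcal E_n/\eta$.

Each newly selected label has conditional law $\tau(Y_i)$. The left side of (S3.1) is therefore the Kullback–Leibler divergence between the two laws of the record. By data processing, it is at least $\Pr_{\theta_0}(A)\log\{1/\Pr_{\theta_0^\sigma}(A)\}-\log2$. $\square$

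Fix $\epsilon>0$, put $L'=(1+\epsilon)L$, and choose $q<1$ with $q(1+\epsilon)>1$. Then

$$
nE\big[\{1+K_\sigma(Y)\}\mathbf 1\{Y\notin\mathcal S(L')\}\big]\le ne^{-qL'}\int(1+K_\sigma)p_{\theta_0}^{1-q}\,dy\to0. \tag{S3.3}
$$

Thus (S3.1) remains true when the sum is restricted to $\mathcal S(L')$. The expected counting measure of the acquired points in $\mathcal S(L')$ has mass at most $E(M)$. Normalizing it and using (3.1) gives

$$
E(M)D(L')\ge\{\beta-o(1)\}L .
$$

Since $D(L')/D(L)\to(1+\epsilon)^\alpha$, letting $\epsilon\to0$ proves Theorem 4.1(i).

### Probability of a naming error

Relabeling $\widetilde\theta$ only permutes the constraints (4.1) and the values $\ell(\omega)$. We may therefore index the fitted components so that $\widetilde\theta=\theta^\circ$.

By Proposition 2.1 and Gaussian tail bounds, $\|\theta^\circ-\theta_0\|\le n^{-9/20}$ and $\max_i\|Y_i\|^2\le CL$ with probability $1-O(n^{-2})$. Hence the event

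$$
\mathcal G=\Big\{\max_{i,k}|\log\widetilde\tau_k(Y_i)-\log\tau_k(Y_i)|\le n^{-2/5}\Big\}
$$

has probability $1-O(n^{-2})$. It depends only on the features, as do the set $B$ and the acquisition order in the sequential variant.

Condition on features in $\mathcal G$. Let $\widetilde\Pr$ be the law under which the labels are independent with probabilities $\widetilde\tau(Y_i)$. For large $n$, any event involving at most $L^2$ specified labels has true probability at most twice its $\widetilde\Pr$-probability.

Under $\widetilde\Pr$, the ratio $e^{\ell(\sigma)-\ell(\mathrm{id})}$ is a nonnegative martingale of mean one as labels are added. By the maximal inequality, Step 2 returns a wrong permutation with true probability at most $2g!e^{-T}=o(n^{-\beta})$.

On $\mathcal G$, an error in Step 3 implies $\sum_{i\le L^2}X_\sigma(Y_i,Z_i)\le1$ for some $\sigma$. The unconditional probability of this event is at most

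$$
e^{1/2}\sum_\sigma b_\sigma^{\lfloor L^2\rfloor}=o(n^{-1}),\qquad b_\sigma=E(e^{-X_\sigma/2})=\sum_k\int\sqrt{r_kr_{\sigma(k)}}\,dy<1. \tag{S3.4}
$$

This proves Theorem 4.1(ii).

### Number of labels

The next lemma replaces ideal design points by observations in the pool.

**Lemma S3.2.** *Fix $\epsilon\in(0,1)$. Let $y_1,\dots,y_m\in\mathcal S((1-\epsilon)L)$ be deterministic, with $m\le L^2$ and repetitions allowed. With probability $1-O(n^{-2})$, there are distinct indices $i_1,\dots,i_m$ such that, for all $j,k,\sigma$ and all $s\in[1/L,1/2]$,*

$$
|\log\widetilde\tau_k(Y_{i_j})-\log\tau_k(y_j)|\le L^{-3},\qquad
|\widetilde\Lambda_{\sigma,s}(Y_{i_j})-\Lambda_{\sigma,s}(y_j)|\le L^{-2}.
$$

*Proof.* On the ball of radius $L^{-4}$ about $y_j$, every $\log r_k$ varies by $O(L^{-7/2})$. The number of pool points in this ball is therefore binomial with mean at least $cn^\epsilon L^{-4p}$. With probability $1-O(n^{-2})$, all these balls contain at least $L^2$ points, so distinct representatives can be chosen. The first inequality then holds on $\mathcal G$. It changes the logarithm in $\Lambda_{\sigma,s}$ by at most $L^{-3}$, which gives the second. $\square$

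For a set $B$ determined by the features, Markov's inequality gives

$$
\widetilde\Pr\{\ell(\mathrm{id})-\ell(\sigma)<T\}\le\exp\Big\{sT-s\sum_{i\in B}\widetilde\Lambda_{\sigma,s}(Y_i)\Big\}. \tag{S3.5}
$$

**Lemma S3.3.** *Let $s=(\log L)^2/L$. Suppose that, for all large $n$, a list as in Lemma S3.2 satisfies $\min_\sigma\sum_j\Lambda_{\sigma,s}(y_j)\ge(\beta+\epsilon)L$. Then the batch procedure has $\Pr(M>m)=O(L^{-3})$ and $E(M)\le m+o(1)$.*

*Proof.* The right side of (4.1) is $\{\beta+o(1)\}L$. By Lemma S3.2, $|B|\le m$ with probability $1-O(n^{-2})$. By (4.1), the bound (S3.5) is at most $L^{-3}$, so Step 3 is reached with probability $O(L^{-3})$. Finally, $M\le2L^2$ always. $\square$

Suppose that $\alpha<1$, and fix $\epsilon\in(0,1/2)$. Let $\nu$ attain $D'=D((1-\epsilon)L)$ with at most $g!$ atoms. Form a list containing each atom $y$ exactly $\lceil(\beta+2\epsilon)\nu(\{y\})L/D'\rceil$ times.

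If $\alpha_\sigma=\alpha$, Lemma S2.2(a) and nonnegativity of $\Lambda_{\sigma,s}$ give

$$
\sum_j\Lambda_{\sigma,s}(y_j)\ge(\beta+2\epsilon)L\{1-CsL^{2\alpha}/D'\}\ge(\beta+\epsilon)L
$$

for large $n$, because $sL^\alpha\to0$.

For each $\sigma$ with $\alpha_\sigma>\alpha$, append $\lceil2L/\Lambda_{\sigma,s}(y_\sigma)\rceil$ copies of $y_\sigma$. By Lemma S2.2(b), this adds $o(L^{1-\alpha})$ points. The resulting list satisfies Lemma S3.3 and has length

$$
\{(\beta+2\epsilon)(1-\epsilon)^{-\alpha}+o(1)\}m_n .
$$

Letting $\epsilon\to0$ proves Theorem 4.1(iii).

Suppose finally that $\alpha=1$. By Lemmas S2.2(b) and S3.2, with probability $1-O(n^{-2})$ the pool contains, for each $\sigma$, at least $g!L$ points with $\widetilde\Lambda_{\sigma,1/L}\ge cL$. Every round of the sequential variant then acquires such a point for every $\sigma$. On $\mathcal G$, the bound (S3.5) with $s=1/L$ shows that the procedure continues beyond round $j$ with conditional probability at most $2g!e^{2-cj}$. Summing over $j$ bounds the expected number of rounds, and Step 3 contributes $o(1)$ labels in expectation. This proves Theorem 4.1(iv). $\square$

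## S4 Linear and quadratic discriminant calculations

### Proof of Theorem 5.1

We have $d_l-d_k=(\mu_k-\mu_l)^\top y+\text{constant}$, so $\alpha_{kl}\le1/2$.

If $\mu_l\notin\mathcal P_k$, choose $u$ such that $x\mapsto u^\top x$ is maximized over the polytope exactly on $\mathcal P_k$. Along the ray through $u$, the function $d_k$ is bounded and $d_l$ grows linearly. Hence $\alpha_{kl}=1/2$.

If $\mu_l\in\mathcal P_k$, then $\mu_k$, being relatively interior to $\mathcal P_k$, is a convex combination $\sum_jc_j\mu_j$ with $c_l>0$. Then $c_ld_l\le\sum_jc_jd_j=d_k+\text{constant}$, so $\alpha_{kl}=0$.

Thus $\alpha_\sigma=0$ exactly when $\mathcal P_{\sigma(k)}\subseteq\mathcal P_k$ for all $k$. These inclusions force equality along each cycle of $\sigma$, which proves the first assertion.

Now let every mean be a vertex, so that each $N_k$ has nonempty interior. By homogeneity,

$$
\Gamma^{-1}=\max\Big\{\min_\sigma\sum_k(\mu_k-\mu_{\sigma(k)})^\top x_k:\ x_k\in N_k,\ \sum_k\|x_k\|\le1\Big\}. \tag{S4.1}
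$$

The region $\mathcal S(L)$ lies between balls of radii $\sqrt{2L}\pm C$. Given $\nu$ on $\mathcal S(L)$, put $x_k=(2L)^{-1/2}\int\tau_k(y)y\,d\nu$. Then $\sum_k\|x_k\|\le1+o(1)$, and

$$
\int K_\sigma\,d\nu=\sqrt{2L}\sum_k(\mu_k-\mu_{\sigma(k)})^\top x_k+O(1).
$$

Since $\tau_k(d_j-d_k)\ge-1$, we also have $(\mu_k-\mu_j)^\top x_k\ge-CL^{-1/2}$. Every limit point of $(x_k)$ is therefore feasible in (S4.1), and $\limsup D(L)/\sqrt{2L}\le\Gamma^{-1}$.

Conversely, approximate a maximizer of (S4.1) by points $x_k$ interior to $N_k$ with $\sum_k\|x_k\|=1$. Put mass $\|x_k\|$ at $(\sqrt{2L}-C)x_k/\|x_k\|$. Since $\tau_k\to1$ at this point, we obtain the matching lower bound. Hence $D(L)\sim\sqrt{2L}/\Gamma$.

For equidistant means, translate so that $\sum_k\mu_k=0$. Then $\|\mu_k\|^2=\Delta^2(g-1)/(2g)$, and $x_k=\mu_k/\Delta^2$ is feasible in the definition of $\Gamma$. Summing the constraints over all transpositions gives $\sum_k\mu_k^\top x_k\ge(g-1)/2$ for every feasible point. By the Cauchy–Schwarz inequality, the stated choice is optimal, and $\Gamma=\sqrt{g(g-1)/2}/\Delta$. $\square$

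### Proof of Theorem 5.2

Uniformly for bounded $u$,

$$
-\log r_k(\sqrt{2L}\,u)=LQ_k(u)+O(\sqrt L). \tag{S4.2}
$$

*Part (i).* Fix $b\in(e_m,1)$ and $\epsilon>0$. By (S3.3), all pool points lie in $\mathcal S((1+\epsilon)L)$ with probability tending to one. Each acquired label has $d_{Z_i}(Y_i)>\sqrt L$ with conditional probability at most $ge^{-\sqrt L}$.

Outside an event of vanishing probability, each of the first $\min(M,m)$ acquired points $Y_i/\sqrt{2L}$ therefore satisfies the inequalities defining $U_{Z_i}$ to within $2\epsilon$. If $M<m$, pad the list with copies of the origin. For small $\epsilon$, compactness and (S4.2) show that $M\le m$ then implies $\sum_{i\in\mathcal I}X_\sigma(Y_i,Z_i)\le bL$ for some $\sigma$. With $A$ from Lemma S3.1, a change of measure gives

$$
\Pr(M\le m)\le o(1)+\sum_\sigma n^b\Pr_{\theta_0^\sigma}(A)\to0 .
$$

*Part (ii).* Choose points $u_i\in U_{k_i}^\circ$ whose value exceeds one, discard any zeros, and put $y_i=\sqrt{2L}\,u_i$. For small $\epsilon$, these points lie in $\mathcal S((1-\epsilon)L)$. At $y_i$, all classes other than $k_i$ have posterior probability exponentially small in $L$, so

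$$
\sum_k\tau_k^{1-s}\tau_{\sigma(k)}^s\le\tau_{\sigma(k_i)}^s+ge^{-cL},\qquad \tau_{\sigma(k_i)}^s\ge e^{-C(\log L)^2}.
$$

Consequently,

$$
\Lambda_{\sigma,s}(y_i)\ge-\log\tau_{\sigma(k_i)}(y_i)-o(1)=L\{Q_{\sigma(k_i)}(u_i)-Q_{k_i}(u_i)\}+o(L).
$$

Lemma S3.3 and Theorem 4.1(ii) now apply.

*Part (iii).* Multiply each $Q_k$ by a positive scalar. By Sard's theorem, for almost all choices of these scalars, zero is a regular value of every map

$$
u\mapsto\{\log Q_j(u)-\log Q_k(u)\}_{j\in\mathcal J},\qquad k\notin\mathcal J\subset\{1,\dots,g\},
$$

on the unit sphere. By Fubini's theorem, this property holds for almost all covariance matrices. A direction in which $Q_k$ is tied for the minimum can then be perturbed to make $Q_k$ the strict minimum. Hence $U_k$ is the closure of $U_k^\circ$, and $e_m=e_m^\circ$.

Next add $t\|u\|^2$, with $t>0$, to every $Q_k$. The differences between the forms are unchanged. Any configuration that is feasible afterwards can be dilated by a factor greater than one and remain feasible for the original forms. Thus $e_m$ is strictly decreasing in $t$ wherever it is positive. Each line $(\Sigma_k^{-1}+tI_p)_{k\le g}$ contains at most one point with $e_m=1$, so these points form a null set.

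Outside the exceptional sets, an unexposed class has $U_k=\{0\}$. Then $d_k\ge c\|y\|^2-C$, so $\alpha_{kl}=0$ for all $l$. Transposing two unexposed classes gives $\alpha=0$. If at most one class is unexposed, every $\sigma$ moves an exposed class. Repeating one nonzero point of $U_k^\circ$ for each exposed class then shows that $e_m\to\infty$. $\square$

### Proof of Corollary 5.3

Here $e_m=e_m^\circ=m(\lambda-1)$, which gives the first assertion.

If $\lambda>2$, choose $b>1$ and $u\in U_k^\circ$ with $Q_{3-k}(u)-Q_k(u)>b$. Apply Lemma S3.2 at $\sqrt{2L}\,u$, together with $\mathcal G$. With probability $1-O(n^{-2})$, the selected observation has true absolute log-odds at least $bL$, with the same sign as under $\theta^\circ$. Name the components so that the fitted rule predicts the observed label. The naming error then has probability at most $n^{-b}+O(n^{-2})$. $\square$

### The three-class example

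Checking positive definiteness of three $2\times2$ matrices gives

$$
Q_3\le1.41Q_1,\qquad Q_1\le1.9Q_3,\qquad Q_1+Q_2\le3.5Q_3 .
$$

Suppose that $e_2\ge1$. Against the transposition $(13)$, a point of class 1, 2 or 3 contributes at most $0.41$, $0$ or $0.9$, respectively. Against $(12)$, a point of class 3 contributes nothing. So one point has class 1 and the other, $u$, has class 3. The transpositions $(13)$ and $(23)$ then require $(Q_1-Q_3)(u)\ge0.59$ and $(Q_2-Q_3)(u)\ge1$. These differences sum to at most $1.5$, a contradiction.

In direction $(1,-3)$, both $Q_1/Q_2$ and $Q_3/Q_2$ exceed $2.3$. In direction $(1,0)$, both $Q_1/Q_3$ and $Q_2/Q_3$ exceed $1.7$. Take one point in the first direction and two in the second. Every $\sigma$ moves class 2 or class 3, so $e_3^\circ\ge1.3$. $\square$

### Proof of Proposition 5.4

Write $1-\gamma=a/b$ with integers $1\le a<b$. Let $y$ have coordinates $x_1,\dots,x_b$ and $z_{j,\pm}$ for $1\le j<b$. Define $2b$ classes by $r_k\propto\exp(f_k-2\|y\|^2)$, with a common normalizing constant, where

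$$
f_1=1,\qquad f_2=2-x_a^2,\qquad f_{j,\pm}=\pm(x_{j+1}-x_1x_j)+z_{j,\pm}^2 .
$$

These are distinct Gaussian components. Class 2 is the unique Bayes class at the origin. Class 1 is the unique Bayes class far along the curve $x_j=v^j$, $z=0$. Class $(j,\pm)$ dominates all others quadratically along the $z_{j,\pm}$ axis. Hence $\alpha_\sigma=1$ unless $\sigma=(12)$. Also $d_1\le d_2+C$, so $\alpha_{21}=0$.

On $\{d_1\le t\}$, all the differences $x_{j+1}-x_1x_j$ are bounded. By induction, $x_j=x_1^j+O(1+|x_1|^{j-1})$. Therefore $|x_1|^b\le C(1+\|y\|)$, and

$$
d_2\le C+x_a^2\le C(1+\|y\|^2)^{a/b}.
$$

The curve attains this order, so $\alpha=\alpha_{12}=a/b$.

A quadratic has at most one critical value. A small generic change in the class proportions therefore ensures the last condition of Proposition 2.1, and it preserves all the properties above. $\square$

## S5 Independent acquisition designs

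### Proof of Theorem 6.1

*Part (i).* With probability $(1-\rho_n)^n$ no label is acquired. On that event, the record has the same law under every relabeling. By (S3.2), $\mathcal E_n\ge\eta(1-\rho_n)^n$, which gives the bound.

For the other two parts we may assume, by passing to subsequences, that $\rho=\rho_n\to0$. With two classes, $K_\sigma(Y)=W\tanh(W/2)\le W^2/2$. Thus (S3.1) requires

$$
nE\{a_n(Y)W^2\}\ge\{2-o(1)\}L. \tag{S5.1}
$$

*Part (iii).* The design is $\mathbf 1\{|W|\le t\}$, with $\rho\sim2f(0)t$. Hence $E(a_nW^2)\sim\rho^3/\{12f(0)^2\}$, and (S5.1) gives the result.

*Part (ii).* The criterion $\Phi$ is invariant under affine changes of the features. We may therefore take the common covariance to be the identity and place both means on the first axis. Then $V=\sum_{j\ge2}Y_j^2$, where $Y_j$ now denotes the $j$th coordinate, is $\chi^2_{p-1}$ and independent of $W$.

The vector $\dot w(y)=\nabla_\theta w_{12}(y)$ is affine in $y$, and its coefficient $v$ of $y_2$ is nonzero. Since $J=\tau_1\tau_2\dot w\dot w^\top$,

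$$
\psi_a(Y)=\frac{\dot w^\top G_a\dot w}{4\cosh^2(W/2)} .
$$

The matrix $H_R$ is a positive multiple of $E(\dot w\dot w^\top\mid W=0)$, so $H_R\succeq cvv^\top$. Also $I_Y\preceq I(a)\preceq I(1)$. Thus $G_a$ is bounded, and $v^\top G_av\ge c\{v^\top I(a)^{-1}v\}^2$ is bounded away from zero, uniformly in $a$.

In particular, $\psi_a$ is analytic and nonconstant, so its level sets are null. Every oracle design is therefore an indicator. The average of two oracle designs is again an oracle design, so the oracle design is unique up to null sets.

Orthogonal maps of $(y_2,\dots,y_p)$ preserve the model and fix $\theta_0$. By uniqueness, they preserve the oracle design and its classification value. It follows that

$$
a_n(Y)=\mathbf 1\{V>x\cosh^2(W/2)-P(W)\},
$$

where $P$ is a quadratic with uniformly bounded coefficients, and $x\to\infty$ as $\rho\to0$.

Put $W=u/\sqrt x$ and $x_0=x-P(0)$. The threshold for $V$ is $x_0+\delta_x(u)$, where $\delta_x(u)\to u^2/4$, and $\delta_x(u)\ge u^2/8-1$ for large $x$. Let $\overline F$ be the survival function of $V$. Its hazard rate tends to $1/2$, so

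$$
\frac{\overline F\{x_0+\delta_x(u)\}}{\overline F(x_0)}\to e^{-u^2/8},
$$

and this ratio is at most $Ce^{-u^2/32}$. Dominated convergence gives $\rho\asymp\overline F(x_0)/\sqrt x$ and $E(a_nW^2)\sim4\rho/x$. Hence $x\sim2\log(1/\rho)$ and

$$
E(a_nW^2)\sim\frac{2\rho}{\log(1/\rho)} .
$$

By (S5.1), $n\rho\ge\{1-o(1)\}L\log(1/\rho)$. If $n\rho\le L^2$, then $\log(1/\rho)\ge L-2\log L$. This proves (ii).

*Sharpness.* Under random acquisition with $n\rho=CL$, at most $L^2$ labels are acquired with probability $1-O(n^{-2})$. As in (S3.4), maximum likelihood naming has error probability at most

$$
e^{1/2}\sum_\sigma\{1-\rho(1-b_\sigma)\}^n+O(n^{-2}),
$$

which is $o(n^{-1})$ for large $C$.

For the other designs, code classes 1 and 2 as $\xi_i=1$ and $\xi_i=-1$. Name the components by the sign of $\sum_{i\in\mathcal I}\xi_i\widetilde W_i$. Conditionally on the features,

$$
E(e^{-\xi_i\widetilde W_i/2})=\frac{\cosh\{(W_i-\widetilde W_i)/2\}}{\cosh(W_i/2)} .
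$$

At the stated budgets, $\mathcal G$ holds and $M\le n^{3/4}$ with probability $1-O(n^{-2})$. On that event the product of the numerators is at most two for large $n$. The naming error therefore has probability at most

$$
2\exp\big(-nE[a_n\{1-\operatorname{sech}(W/2)\}]\big)+O(n^{-2}).
$$

In both cases, the limits above give $E[a_n\{1-\operatorname{sech}(W/2)\}]\sim E(a_nW^2)/8$. With five times either lower bound as the budget, $nE(a_nW^2)/8\ge\{5/4-o(1)\}L$. The error probability is thus $o(n^{-1})$. $\square$
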